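# On the Limits of Disturbance Estimation for the Stochastic Fundamental Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic fundamental lemma of Pan, Ou and Faulwasser needs a record of past disturbances. They propose to estimate it from input-output data and the known disturbance law. We determine how far this can be carried for ARX plants with unrestricted poles, started at rest and driven by i.i.d. inputs and disturbances with known densities and finite variance. Let $g$ be the dimension of the independent Gaussian component of the whitened disturbance. If $g\le2$ or the lag is one, a single estimator consistently recovers every plant and its disturbances. Otherwise no estimator does. The optimal worst-case limiting squared error per sample then lies between $g-7/3$ and $g$, and it tends to $g$ as the lag grows. Thus the non-Gaussian component can always be recovered, whereas for $g\ge3$ and large lag the Gaussian component cannot, in the worst case, be estimated appreciably better than by zero. The hard plants are not stabilizable from the input, but for each fixed record length the mean-square lower bounds extend to controllable plants.

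## I. INTRODUCTION

The fundamental lemma of Willems et al. [1] describes a controllable linear system by one sufficiently exciting trajectory. Pan, Ou and Faulwasser [2] extended it to systems with process disturbances. Their lemma represents all random trajectories of a given length through Hankel matrices of recorded inputs, outputs and disturbances. It needs no stability, and it asks for controllability only from inputs and disturbances jointly.

Disturbances are rarely measured. For AutoRegressive plants with eXtra input (ARX), [2, Sec. IV-D] therefore estimates them by least squares or maximum likelihood, using their known law. A later variant [3] avoids disturbance data online. Offline, it still relies on undisturbed experiments or on measured or estimated disturbances. This raises the question whether the known law can replace the sensor for every ARX plant.

For unstable plants, most available results concern least squares. It is consistent for scalar autoregressions with arbitrary roots [4]. Finite-time bounds are known for vector systems whose explosive eigenvalues have geometric multiplicity one [5], [6], and without this condition least squares can be inconsistent [6]–[8]. That failure has been repaired in special cases by instrumental variables [8] and, for bounded noise, by set membership [9]. We know of no published result that rules out all estimators or quantifies the unavoidable error in the disturbances.

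For stationary time series it is classical that all-pass filters make Gaussian models ambiguous [10], and that non-Gaussianity can remove the ambiguity [11]. This does not settle our question. An unstable plant displays explosive modes that can be measured with unlimited precision, and the known covariance excludes further candidates. It turns out that these two sources of information suffice in up to two Gaussian dimensions, but not in three.

In the setting of Assumption 1 below, we make three contributions.

1. We give lag-two plants with three or more Gaussian disturbances whose infinite record carries no more information about the plant than one matrix-vector product.
2. With larger lags, we hide all but an arbitrarily small part of the Gaussian component.
3. We construct an estimator that matches the latter bound and that recovers everything if $g\le2$ or the lag is one.

Section II states the problem and the main theorem. Section III proves the lower bounds and Section IV the upper bounds. Section V gives examples, and Section VI concludes.

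*Notation.* We write $|\cdot|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, $^*$ for the conjugate transpose, $\Pi_{\mathcal V}$ for the orthogonal projector onto $\mathcal V$, and $\sigma$ for the forward shift. The spectral subspaces of a matrix $F$ for eigenvalues outside, on and inside the unit circle are $\mathcal X_u(F)$, $\mathcal X_c(F)$ and $\mathcal X_s(F)$. The degree of the minimal polynomial of $F$ on $\mathcal X_u(F)$ is $\nu(F)$. A rational matrix is *all-pass* if it is unitary on the unit circle.

## II. PROBLEM STATEMENT & PRELIMINARIES

### A. Disturbance Recovery for ARX Plants

We consider the ARX model of [2] with lag $\ell$ and $n_u\ge1$ inputs,
$$Y_{k+1}=\theta X_k+W_k,\qquad X_0=0. \tag{1}$$
Here $Y_k,W_k\in\mathbb R^{n_y}$, and $X_k\in\mathbb R^d$ stacks $Y_{[k-\ell+1,k]}$ and $U_{[k-\ell+1,k]}$. The matrix $\theta$ is unknown and unrestricted. Equivalently,
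$$X_{k+1}=F_\theta X_k+EW_k+GU_{k+1}, \tag{2}$$
where $E$ and $G$ insert the newest output and input. The pair $(F_\theta,[E\ G])$ is always controllable, and $F_{\theta-\Delta}=F_\theta-E\Delta$.

**Assumption 1 (Known laws).** The sequences $(W_k)_{k\ge0}$ and $(U_k)_{k\ge1}$ are i.i.d. and mutually independent. They have known densities, zero means and finite covariances. Coordinates are chosen so that both covariances are identity matrices. □

Under this assumption, long records of $(U,W)$ are almost surely persistently exciting of any fixed order. If $W$ is measured, [2, Lemma 4] thus gives an exact description of the plant from finite data.

**Problem 1 (Disturbance recovery).** An estimator maps $(U,Y)_{[1,T]}$ to $\hat W_{[0,T-1]}$. It may depend on $\ell$ and on the known laws. Its error is
$$e_T=\frac1T\sum_{k=0}^{T-1}|\hat W_k-W_k|^2 .$$
Find the infimum $\mathcal E(\ell)$ of all $c$ for which some sequence of estimators satisfies $\mathbb P_\theta[e_T>c]\to0$ for every $\theta$. □

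The convergence need not be uniform in $\theta$. Hence a lower bound on $\mathcal E(\ell)$ cannot be overcome by collecting more data.

### B. The Gaussian Component and the Main Result

Let $\varphi$ be the characteristic function of $W_0$, and put $h(s)=\nabla\varphi(s)+s\varphi(s)$.

**Definition 1 (Gaussian dimension).** Let $\mathcal G=\{v\in\mathbb R^{n_y}: v^\top h\equiv0\}$, $\mathcal N=\mathcal G^\perp$ and $g=\dim\mathcal G$. □

Integrating along directions in $\mathcal G$ gives
$$\varphi(s)=\varphi(\Pi_{\mathcal N}s)\exp(-|\Pi_{\mathcal G}s|^2/2). \tag{3}$$
Conversely, every subspace with such a factorization lies in $\mathcal G$. Thus $\mathcal G$ is the largest subspace on which $W_0$ is Gaussian and independent of its remaining part.

**Theorem 1 (Limits of disturbance recovery).** Let Assumption 1 hold.

(i) If $\ell=1$ or $g\le2$, there is an estimator with $\hat\theta_T\to\theta$ and $e_T\to0$ almost surely for every $\theta$. Hence $\mathcal E(\ell)=0$.

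(ii) For all $\ell$ and $g$, there is an estimator of $\Pi_{\mathcal N}W$ whose average squared error tends to zero almost surely for every $\theta$. Hence $\mathcal E(\ell)\le g$.

(iii) If $\ell\ge2$ and $g\ge3$, then $\mathcal E(\ell)\ge g-7/3$, and no estimator of $\theta$ is consistent in probability at every $\theta$.

(iv) If $g\ge3$, then $\lim_{\ell\to\infty}\mathcal E(\ell)=g$. □

### C. Two Elementary Tools

Let $\mathcal D$ be the σ-algebra generated by the infinite record $(U,Y)$. Given a prior on $\theta$, put
$$b_k=\mathbb E\big|W_k-\mathbb E[W_k\mid\mathcal D]\big|^2 .$$

**Lemma 1 (Bayes bound).** Every prior on plants of lag at most $\ell$ satisfies $\mathcal E(\ell)\ge\liminf_k b_k$. □

*Proof.* Suppose $\mathbb P_\theta[e_T>c]\to0$ for all $\theta$. Project the estimate onto the ball of radius $\sqrt{T(n_y+1)}$. This ball contains $W_{[0,T-1]}$ with probability tending to one, so the property persists, and $e_T$ becomes uniformly integrable. Under the prior, dominated convergence gives $\mathbb P[e_T>c]\to0$, and hence $\limsup\mathbb Ee_T\le c$. On the other hand, $\mathbb Ee_T\ge T^{-1}\sum_{k<T}b_k$. ∎

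**Lemma 2 (Rigidity).** An all-pass $\Theta$ with $\Theta(\infty)=I$ and no poles outside the unit circle equals $I$. In particular, let $(F,E)$ be controllable and $I+\Delta(zI-F)^{-1}E$ be all-pass. If $\Delta$ vanishes on $\mathcal X_u(F)$, then $\Delta=0$. □

*Proof.* The mean of $\Theta$ over the circle is $\Theta(\infty)=I$. A mean of unitary matrices equals $I$ only if almost all of them do. The second claim follows by controllability. ∎

## III. PLANTS THAT HIDE THEIR DISTURBANCES

Throughout this section $g\ge3$. We use plants in which the input coefficients vanish, $\Pi_{\mathcal N}Y_{k+1}=\Pi_{\mathcal N}W_k$, and $\Pi_{\mathcal G}Y$ follows an autoregression. The rest of the record is then independent of the Gaussian block and its parameters. We may therefore assume that $n_y=g$ and that $W_k$ is standard Gaussian.

### A. A Family of Lag Two

Fix $\gamma>0$ and let $\alpha>1$ solve $\alpha-1/\alpha=\gamma$. Consider
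$$Y_{k+1}=\gamma JY_k+Y_{k-1}+W_k,\qquad J=J^\top=J^{-1}. \tag{4}$$

**Lemma 3 (One matrix-vector product).** There are numbers $c_k$ and a centered Gaussian process $Z$ with i.i.d. coordinates, neither depending on $J$, such that $Y$ has the law of
$$(c_kJ^k\zeta+Z_k)_{k\ge0},$$
where $\zeta$ is standard Gaussian and independent of $Z$. Each coordinate of $Z_k$ has variance at least $(1-\alpha^{-2k})/(\gamma\sqrt{\gamma^2+4})$. □

*Proof.* Let $f_0=0$, $f_1=1$ and $f_{k+1}=\gamma f_k+f_{k-1}$. Then
$$f_k=\frac{\alpha^k-(-1/\alpha)^k}{\sqrt{\gamma^2+4}},\qquad f_{k+1}=\alpha f_k+(-1/\alpha)^k .$$
Since $J^2=I$, we have $Y_k=\sum_{i<k}f_{k-i}J^{k-1-i}W_i$. For $j\le k$ this gives $\mathbb E[Y_jY_k^\top]=K_{jk}J^{j+k}$, where $K_{jk}=\sum_{i=1}^jf_if_{i+k-j}$. Induction on $j$, with $k-j$ fixed, shows that
$$\gamma K_{jk}=\begin{cases}f_jf_{k+1},&j\text{ even},\\ f_{j+1}f_k,&j\text{ odd}.\end{cases}$$
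Let $k'=2\lceil k/2\rceil$, and let $B^0,B^1$ be independent standard Brownian motions in $\mathbb R^g$. Put
$$c_k=\gamma^{-1/2}\alpha^{(-1)^k/2}f_{k'},\qquad Z_k=\alpha^{-k'}B^{k\bmod2}\big(f_{k'}\alpha^{k'}/\gamma\big).$$
For $j\le k$, the covariance of the proposed process is $J^{j+k}/\gamma$ times

- $f_{j'}f_{k'}$ if the parities differ,
- $f_j(\alpha f_k+\alpha^{-k})=f_jf_{k+1}$ if both are even,
- $f_{j+1}\alpha^{-1}(f_{k+1}+\alpha^{-k})=f_{j+1}f_k$ if both are odd.

The two Gaussian laws thus agree. The variance bound follows from the formula for $f_{k'}$. ∎

As a prior take $J=\pm OJ_0O^\top$, with a fair sign, a Haar orthogonal matrix $O$, and a diagonal sign matrix $J_0$ of trace $0$ or $1$.

**Proposition 1 (Lower bound for lag two).** Under this prior, $\mathbb E\|J-\mathbb E[J\mid\mathcal D]\|_F^2\ge g-7/3$, and for every $k$,
$$b_k\ge\Big(g-\frac73\Big)\frac{\gamma\,(1-\alpha^{-2k})}{\sqrt{\gamma^2+4}} .\qquad\square$$

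*Proof.* Use Lemma 3 and reveal $(\zeta,J\zeta,Z)$, which determines the record. Put $\bar J=\mathbb E[J\mid\zeta,J\zeta]$. Almost surely $\zeta$ and $J\zeta$ span a plane. Since $J$ swaps these two vectors, $\bar J=J$ on that plane, and $J$ has trace zero there.

By (4), the error of the conditional mean of $W_k$ is therefore $-\gamma(J-\bar J)Z_k$. As $Z$ is independent of $(J,\zeta)$, it suffices to prove $\mathbb E\|J-\bar J\|_F^2\ge g-7/3$.

By orthogonal invariance, $\bar J$ commutes with every orthogonal map that fixes the plane pointwise. On the complement of the plane it thus equals $\frac{\operatorname{tr}\bar J}{g-2}I$. Hence
$$\mathbb E\|J-\bar J\|_F^2=g-2-\frac{\mathbb E(\operatorname{tr}\bar J)^2}{g-2}.$$
The last fraction is zero for even $g$ and at most $1/3$ for odd $g\ge5$.

For $g=3$ we have $J=\pm(I-2vv^\top)$ with $v$ uniform on the sphere. Define $\phi\in(0,\pi/2)$ by $\cos2\phi=\zeta^\top J\zeta/|\zeta|^2$. By invariance, the posterior of the sign depends only on $\phi$. Since $|v^\top\zeta|/|\zeta|$ is uniform on $[0,1]$, the densities of $\phi$ for the two signs are $\cos\phi$ and $\sin\phi$. Therefore
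$$\mathbb E(\operatorname{tr}\bar J)^2=\frac12\int_0^{\pi/2}\frac{(\cos\phi-\sin\phi)^2}{\cos\phi+\sin\phi}\,d\phi\le\frac12\Big(\frac\pi2-1\Big)<\frac13 .\qquad∎$$

### B. Hiding the Whole Gaussian Component

The plants (4) leave two directions visible. To remove them, we place many independent hidden reflections at each frequency. The difficulty is that reflections at different frequencies interact. We choose a prior under which this interaction never helps the estimator.

Let $\Lambda$ be a finite subset of the open first quadrant, $\Lambda'=\Lambda\cup\bar\Lambda$ and $n=|\Lambda'|$. Let $t=(V_\lambda)_{\lambda\in\Lambda}$ be subspaces of $\mathbb C^g$, and put $V_{\bar\lambda}=\overline{V_\lambda}$. Write $H^2_+$ for the $\mathbb C^g$-valued Hardy space of the right half-plane.

We use the Blaschke–Potapov factorization [12] in the following form. There is exactly one rational $\Phi_t$, analytic in the right half-plane and unitary on the imaginary axis, with $\Phi_t(\infty)=I$ and
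$$\Phi_tH^2_+=\{f\in H^2_+: f(\lambda)\perp V_\lambda\text{ for all }\lambda\in\Lambda'\}.$$
For any ordering of $\Lambda'$, it is the product of the factors
$$I-\frac{2\operatorname{Re}\lambda}{s+\bar\lambda}P_\lambda . \tag{5}$$
Here $P_\lambda$ is the orthogonal projector onto $C(\lambda)^*V_\lambda$, and $C$ is the product of the factors to the left. By uniqueness, $\Phi_t$ is real.

With $\beta(s)=\prod_{\lambda\in\Lambda'}(s-\lambda)$ and $s=1/q-q$, define
$$A_t(q)=q^n\beta(s)\Phi_t(s)^{-1},\qquad M_t(q)=q^n\beta(-s)\Phi_t(s). \tag{6}$$
By (5), both are real polynomials in $q$ of degree at most $2n$, equal to $I$ at $q=0$. Identify the signals with the power series $W=\sum W_kq^k$ and $Y=\sum Y_{k+1}q^k$. Our plant is $A_tY=W$, which has lag $2n$. Since $A_tM_t$ is a scalar independent of $t$, observing $Y$ is equivalent to observing $M_tW$.

**Definition 2 (The prior $\pi_\Lambda$).** Let $\Gamma(t)>0$ be the Gram determinant of the functions $\mathsf k_\lambda v$, $\lambda\in\Lambda'$. Here $\mathsf k_\lambda$ is the unit-norm reproducing kernel at $\lambda$, and $v$ runs through an orthonormal basis of $V_\lambda$. Draw the dimensions $r_\lambda$, $\lambda\in\Lambda$, independently and uniformly from $\{\lfloor g/2\rfloor,\lceil g/2\rceil\}$. Given these, draw $t$ with density proportional to $\Gamma(t)^{-g/2}$ with respect to the product $dt$ of the unitarily invariant probability measures. □

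The known part of $\Phi_t$ at $\tau\in\mathbb R$ is measured by the continuous even function
$$\kappa_\Lambda(\tau)=\mathbb E\big\|\mathbb E[\Phi_t(i\tau)\mid\mathcal D]\big\|_F^2\in[0,g].$$
The next lemma rests on the idea that reordering matrix factors preserves a natural measure, which is familiar from Yang–Baxter maps [13]. We verify directly what we need.

**Lemma 4 (Monotonicity).** If $\Lambda_2\subset\Lambda$, then $\kappa_\Lambda\le\kappa_{\Lambda_2}$. □

*Proof.* Put $\Lambda_1=\Lambda\setminus\Lambda_2$ and split $t=(t_1,t_2)$. Then $\Phi_t=\Phi_{t_1}\Phi_{\tilde t_2}$, where $\tilde V_\lambda=L_\lambda V_\lambda$ and $L_\lambda=\Phi_{t_1}(\lambda)^*$. Let $\delta_\lambda$ be the determinant of the compression of $L_\lambda^*L_\lambda$ to $V_\lambda$.

The kernel functions belonging to $t_1$ span $(\Phi_{t_1}H^2_+)^\perp$. The projection of $\mathsf k_\lambda v$ onto $\Phi_{t_1}H^2_+$ is $\Phi_{t_1}\mathsf k_\lambda L_\lambda v$. Taking a Schur complement, and counting both $\lambda$ and $\bar\lambda$, yields
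$$\Gamma(t)=\Gamma(t_1)\,\Gamma(\tilde t_2)\prod_{\lambda\in\Lambda_2}\delta_\lambda^2 .$$

The derivative of $V\mapsto LV$ sends $X\in\operatorname{Hom}(V,\mathbb C^g/V)$ to $L'X(L|_V)^{-1}$, where $L'$ is the induced map on the quotient. For $L=L_\lambda$, its real Jacobian is therefore $|\det L_\lambda|^{2r_\lambda}\delta_\lambda^{-g}$. By (5), $|\det L_\lambda|$ depends on $t$ only through the dimensions. For fixed dimensions we conclude that
$$\Gamma(t)^{-g/2}dt_1\,dt_2\ \propto\ \Gamma(t_1)^{-g/2}dt_1\cdot\Gamma(\tilde t_2)^{-g/2}d\tilde t_2 .$$
So $t_1$ and $\tilde t_2$ are independent, and $\tilde t_2$ has law $\pi_{\Lambda_2}$.

Now reveal $t_1$. As $M_t=M_{t_1}M_{\tilde t_2}$, the record becomes equivalent to $M_{\tilde t_2}W$, and
$$\mathbb E[\Phi_t(i\tau)\mid\mathcal D,t_1]=\Phi_{t_1}(i\tau)\,\mathbb E[\Phi_{\tilde t_2}(i\tau)\mid M_{\tilde t_2}W].$$
Jensen's inequality and the unitarity of $\Phi_{t_1}(i\tau)$ finish the proof. ∎

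Next we reduce the record to finitely many vectors. For $\lambda\in\Lambda'$, let $a_\lambda$ be the unique solution of $1/q-q=\lambda$ in the unit disc. Since
$$\operatorname{Re}\lambda=(|a_\lambda|^{-2}-1)\operatorname{Re}a_\lambda, \tag{7}$$
the $2n$ *nodes* $a_\lambda,-\bar a_\lambda$ are distinct. Let $H^2$ be the space of power series with square-summable coefficients in $\mathbb R^g$. For $f\in H^2$ put
$$\operatorname{ev}f=\Big(\sqrt{1-|a_\lambda|^2}\,\big(f(a_\lambda),f(-\bar a_\lambda)\big)\Big)_{\lambda\in\Lambda},$$
and let $Q(x)=\min\{\|f\|^2:\operatorname{ev}f=x\}$.

**Lemma 5 (A finite sufficient statistic).**

1) The posterior of $t$ depends on the record only through a vector $x$. Given $t$, this vector has density proportional to $e^{-Q(x)/2}$ on $\prod_{\lambda\in\Lambda}(V_\lambda^\perp\times V_\lambda)$.

2) We have $\displaystyle\liminf_k b_k\ge g-\frac1{2\pi}\int_0^{2\pi}\kappa_\Lambda(2\sin\omega)\,d\omega$. □

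*Proof. Part 1):* Placing the factor of $\lambda$ first in (5) shows that $M_t(a_\lambda)$ maps into $V_\lambda^\perp$ and $M_t(-\bar a_\lambda)$ maps into $V_\lambda$. Moreover,
$$\det M_t=q^{ng}\prod_{\lambda\in\Lambda'}(s-\lambda)^{r_\lambda}(s+\bar\lambda)^{g-r_\lambda}$$
has $ng$ zeros in the disc and none on the circle. So $M_tH^2$ has codimension $ng$, and comparing codimensions gives
$$M_tH^2=\{f\in H^2: f(a_\lambda)\in V_\lambda^\perp,\ f(-\bar a_\lambda)\in V_\lambda\text{ for all }\lambda\}. \tag{8}$$

Choose a real scalar polynomial $m$ without zeros in the closed disc such that $|m|=|\beta(-s)|$ on the circle. Multiplication by $\Psi_t=M_t/m$ is an isometry of $H^2$ with range (8). The record is equivalent to $Z=\Psi_tW$. Given $t$, this is a Gaussian sequence whose covariance is the orthogonal projector onto (8).

The space (8) contains the fixed subspace $\mathcal M$ of functions that vanish at all nodes. The complement $\mathcal M^\perp$ is finite-dimensional and consists of exponentially decaying sequences. Let $Z^1$ be the projection of $Z$ onto $\mathcal M^\perp$, and put $Z^0=Z-Z^1$. Then $Z^0$ has covariance $\Pi_{\mathcal M}$ and is independent of $(t,Z^1)$. Given $t$, $Z^1$ is standard Gaussian on $M_tH^2\cap\mathcal M^\perp$. Take $x=\operatorname{ev}Z^1$.

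*Part 2):* The coefficients $\Psi_{t,j}$ decay exponentially, uniformly in $t$, and the isometry property gives $W_k=\sum_{j\ge0}\Psi_{t,j}^\top Z_{k+j}$. With $\bar\Psi_j=\mathbb E[\Psi_{t,j}\mid x]$ we obtain
$$\mathbb E[W_k\mid\mathcal D]=\sum_{j\ge0}\bar\Psi_j^\top(Z^0_{k+j}+Z^1_{k+j}).$$
The contribution of $Z^1$ tends to zero in mean square. That of $Z^0$ has second moment at most $\sum_j\mathbb E\|\bar\Psi_j\|_F^2$, because $Z^0$ is independent of $x$ and has covariance at most $I$. On the circle, $\Psi_t(e^{i\omega})$ is a fixed unimodular scalar times $\Phi_t(-2i\sin\omega)$. Parseval's identity gives the claim. ∎

**Lemma 6 (Hiding one frequency).** For all $\tau\in(0,2)$ and $\varepsilon>0$, there is a $\Lambda$ with $\kappa_\Lambda(\tau)<\varepsilon$. □

*Proof.* Fix $N$, take $\lambda_j=i\tau+\eta^j$ for $j=1,\dots,N$, and let $\eta\downarrow0$. Distinct half-plane kernels have inner products of modulus
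$$\frac{2\sqrt{\operatorname{Re}\lambda\operatorname{Re}\lambda'}}{|\lambda+\bar\lambda'|}=O(\sqrt\eta).$$
Hence $\Gamma\to1$ uniformly.

The nodes approach four distinct points $\pm e^{\pm i\omega}$, where $2\sin\omega=\tau$. By (7), $1-|a_{\lambda_j}|$ is of order $\eta^j$. The normalized disc kernels at distinct nodes $a,a'$ have inner product of modulus $\sqrt{(1-|a|^2)(1-|a'|^2)}/|1-\bar aa'|$, which therefore tends to zero. Hence $Q(x)\to2|x|^2$.

By Lemma 5, the law of $(t,x)$ converges in total variation to a product model. In that model the subspaces $V_j$ are independent and unitarily invariant. The vector $x$ is equivalent to the pairs $(\zeta_j,J_j\zeta_j)$, where $J_j=I-2\Pi_{V_j}$ and the $\zeta_j$ are independent isotropic complex Gaussian vectors.

Order the factors (5) as $\lambda_N,\dots,\lambda_1$, followed by the conjugates. For $j>j'$, the factor of $\lambda_j$ equals $I+O(\eta)$ at $\lambda_{j'}$. Thus $P_{\lambda_j}=\Pi_{V_j}+O(\eta)$. At $s=i\tau$, the factor of $\lambda_j$ is $I-2P_{\lambda_j}$, and the conjugate factors are $I+O(\eta)$. So $\Phi_t(i\tau)\to J_N\cdots J_1$ uniformly in $t$.

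Bayes risks for bounded losses are continuous in total variation. With $\bar J_j=\mathbb E[J_j\mid\zeta_j,J_j\zeta_j]$, it follows that
$$\kappa_\Lambda(\tau)\to\mathbb E\|\bar J_N\cdots\bar J_1\|_F^2=g\rho^N ,$$
where $\mathbb E[\bar J_1^2]=\rho I$ by unitary invariance.

It remains to show $\rho<1$, that is, that $J_1$ is not determined by $(\zeta_1,J_1\zeta_1)$. If $g\ge4$, then $J_1$ has both eigenvalues $\pm1$ on the complement of these two vectors, whereas $\bar J_1$ is scalar there by invariance. If $g=3$, the pair $(|\Pi_{V_1}\zeta_1|,|\Pi_{V_1^\perp}\zeta_1|)$ has a positive density on $(0,\infty)^2$ for both possible dimensions of $V_1$. By invariance, the two laws of $(\zeta_1,J_1\zeta_1)$ are then equivalent, so $\dim V_1$ is not determined. Now choose $N$ large and then $\eta$ small. ∎

**Proposition 2 (Almost total loss).** For every $\varepsilon>0$ there is a $\Lambda$ whose prior satisfies $\liminf_kb_k\ge g-2\varepsilon$. □

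*Proof.* Choose a compact interval $K\subset(0,2)$ such that $|2\sin\omega|\in K$ outside a fraction $\varepsilon/g$ of the circle. By Lemma 6, continuity and compactness, there are finitely many sets $\Lambda_j$ with $\min_j\kappa_{\Lambda_j}<\varepsilon$ on $K$. By Lemma 4, their union satisfies $\kappa_\Lambda<\varepsilon$ on $K$. Apply Part 2) of Lemma 5. ∎

### C. Discussion

The input does not act on the above plants, so no input design or feedback during the experiment can help. Remark 1 below shows that a lack of stabilizability is unavoidable for a failure at a fixed plant. Guarantees at a given record length, however, fail for controllable plants too.

**Corollary 1 (Controllable plants).** Let $g\ge3$ and $\ell\ge2$. For every $T$ and every estimator,
$$\sup\{\mathbb E_\theta e_T:(F_\theta,G)\text{ controllable}\}\ge(g-7/3)(1-1/T).$$
For every $\varepsilon>0$, the supremum is at least $g-\varepsilon$ once $\ell$ and $T$ are large enough. □

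*Proof.* The finite record is an invertible linear image of the inputs and disturbances, and the map depends continuously on $\theta$. Its density is thus $L^1$-continuous in $\theta$. By Fatou's lemma, $\mathbb E_\theta e_T$ is lower semicontinuous.

The uncontrollable $\theta$ form an algebraic set, which is proper because a chain of delays is controllable. So the supremum equals the supremum over all $\theta$, which is at least $T^{-1}\sum_{k<T}b_k$ for any prior. Use Proposition 1 with $\gamma\to\infty$, and Proposition 2. ∎

The obstruction also affects methods that avoid estimating disturbances. In (4), the initial condition $(Y_{-1},Y_0)=(0,y)$ gives $\mathbb EY_1=\gamma Jy$. By Proposition 1, even this one-step mean cannot be learned for all $y$.

## IV. ESTIMATION BY MATCHING THE DISTURBANCE LAW

### A. The Estimator

We combine a minimum-distance test in the spirit of [14] with a selection rule. Let $\mu$ be the law of $N_k=(W_k,U_{k+1})$. A candidate $\vartheta$ has the residuals
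$$R_k(\vartheta)=(Y_{k+1}-\vartheta X_k,\,U_{k+1}),\qquad 0\le k<T .$$
Let $\hat\mu_{T,j}(\vartheta)$ be the empirical law of their windows of length $j$. With the quadratic Wasserstein distance $\mathcal W_2$, put
$$D_T(\vartheta)=\sum_{j=1}^T2^{-j}\min\{1,\mathcal W_2(\hat\mu_{T,j}(\vartheta),\mu^{\otimes j})\}.$$

At the true parameter, $D_T(\theta)$ is a function of $N$ alone and tends to zero almost surely. Choose increasing $T_j$ with $\mathbb P[\sup_{T\ge T_j}D_T(\theta)>1/j]\le2^{-j}$. For $T_j\le T<T_{j+1}$, *accept* $\vartheta$ if $D_T(\vartheta)\le1/j$. By the Borel–Cantelli lemma, $\theta$ is almost surely accepted for all large $T$.

Let $\mathcal R_\vartheta$ be the smallest $F_\vartheta$-invariant subspace containing $\operatorname{im}G+E\mathcal N$. Let $\bar F_\vartheta$ be the induced map on $\mathbb R^d/\mathcal R_\vartheta$.

**Definition 3 (Estimator).** Let $\hat\theta_T$ be an accepted candidate for which $(\dim\mathcal R_\vartheta,\nu(\bar F_\vartheta))$ is lexicographically smallest, or zero if none is accepted. Put $\hat W_k=Y_{k+1}-\hat\theta_TX_k$. □

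A Borel choice exists, because the accepted pairs (record, candidate) with given values of these two integers form a σ-compact set.

### B. Limit Points of Accepted Candidates

Fix $\theta$, write $F=F_\theta$, and put
$$\Theta_\Delta(z)=I+\Delta(zI-F)^{-1}E .$$
Let $\Pi_u$ be the spectral projector onto $\mathcal X_u(F)$, and let $F_u$ be the restriction of $F$ to that space. The explosive part of the record is $F^k\xi$, where
$$\xi=\sum_{j\ge0}F_u^{-j-1}\Pi_u[E\ G]N_j .$$
By controllability, the sum of the first $d$ terms is a surjective linear image of a vector with a density. Hence $\xi$ has a density on $\mathcal X_u(F)$.

When an all-pass filter acts on an i.i.d. sequence, we extend the sequence to $\mathbb Z$ and use the Fourier series of the filter.

**Lemma 7 (Limit points).** Almost surely, every sequence with $D_T(\vartheta_T)\to0$ is bounded and has the following properties.

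1) For each limit point $\theta-\Delta$, we have $\Delta(zI-F)^{-1}G=0$, the matrix $\Theta_\Delta$ is all-pass, and $\Theta_\Delta(\sigma)W$ has the law of $W$.

2) For each such $\Delta$ and all $k\ge0$, $\Delta F^k\xi=0$.

3) If $C(\theta-\vartheta_T)\to0$ for a matrix $C$, then $T^{-1}\sum_{k<T}|C(\theta-\vartheta_T)X_k|^2\to0$. □

**Lemma 8 (Non-Gaussian directions).** Every $\Delta$ as in Part 1) of Lemma 7 vanishes on $\mathcal R_\theta$ and takes values in $\mathcal G$. □

Lemma 8 is a statement of Darmois–Skitovich type, cf. [11]. The threshold in Theorem 1 comes from the next result.

**Lemma 9 (Two directions cannot hide).** Let $(F,E)$ be any controllable pair with at most two inputs. For almost every $\xi\in\mathcal X_u(F)$, the matrix $\Delta=0$ is the only one for which $\Theta_\Delta$ is all-pass, $\Delta F^k\xi=0$ for all $k\ge0$, and $\nu(F-E\Delta)\le\nu(F)$. □

The proofs are given in Appendices A–C.

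### C. Proof of Theorem 1

*Parts (iii) and (iv):* Lemma 1 and Proposition 1, with $\gamma\to\infty$, give $\mathcal E(\ell)\ge g-7/3$. A consistent estimator of $\theta$ would, after truncation, estimate $J$ with vanishing Bayes risk. This contradicts Proposition 1. Part (iv) follows from Lemma 1, Proposition 2 and Part (ii).

*Part (ii):* By Lemmas 7 and 8, $\Pi_{\mathcal N}(\theta-\hat\theta_T)\to0$. Apply Part 3) of Lemma 7 with $C=\Pi_{\mathcal N}$. As an estimator of $W$, the sequence $\Pi_{\mathcal N}\hat W$ then satisfies $e_T\to g$ almost surely.

*Part (i):* Let $\theta'=\theta-\Delta$ be a limit point of $\hat\theta_T$. By Lemma 7, it suffices to show $\Delta=0$.

Suppose $\ell=1$, and let $A,A'$ be the output blocks of $\theta,\theta'$. Then $\Theta_\Delta=(zI-A')(zI-A)^{-1}$, so on the circle
$$(zI-A')^*(zI-A')=(zI-A)^*(zI-A).$$
Comparing coefficients gives $A'=A$. Thus $\Delta(zI-F)^{-1}[E\ G]=0$, and $\Delta=0$.

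Suppose $g\le2$. By Lemma 8, $F_{\theta'}=F_\theta$ on $\mathcal R_\theta$, so $\mathcal R_{\theta'}=\mathcal R_\theta$. Rank is lower semicontinuous, and $\theta$ is eventually accepted. Along the convergent subsequence, the selection rule therefore gives, eventually,
$$\dim\mathcal R_{\hat\theta_T}=\dim\mathcal R_\theta,\qquad\nu(\bar F_{\hat\theta_T})\le\nu(\bar F_\theta).$$
With the dimension constant, the subspaces converge, and so do the induced maps in suitable bases. Moreover, $\nu$ is lower semicontinuous, since a subsequential limit of minimal polynomials annihilates the limit matrix. Hence $\nu(\bar F_{\theta'})\le\nu(\bar F_\theta)$.

Now pass to the quotient by $\mathcal R_\theta$. The pair induced by $(F,E|_{\mathcal G})$ is controllable and has $g\le2$ inputs. The image of $\xi$ has a density on its explosive subspace. By Lemmas 7 and 8, $\Delta$ induces a map that meets the three conditions of Lemma 9. Hence $\Delta=0$ almost surely. ∎

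**Remark 1 (Stabilizable plants).** If $(F_\theta,G)$ is stabilizable, then $\mathcal X_u(F)\subset\mathcal R_\theta$. Lemmas 2, 7 and 8 then give $\Delta=0$ for all $g$ and $\ell$. So the estimator is consistent at every such plant. □

**Remark 2 (Use in the fundamental lemma).** The data $(U,\hat W,Y)$ form an exact trajectory of the plant $\hat\theta_T$. Since $D_T(\hat\theta_T)\to0$, the pair $(U,\hat W)$ is eventually persistently exciting of any fixed order. In case (i), the Hankel matrices of [2] thus represent plants that converge to the true one. □

## V. EXAMPLES

*Independent components.* If the components of $W_0$ are independent, then $g$ is the number of Gaussian ones. Centered uniform, Beta and Gamma components can thus be recovered in any number and at any lag, together with up to two Gaussian components.

*The examples of [2].* The scalar example falls under Part (i) for both of its disturbance laws, with i.i.d. inputs as in Assumption 1. The aircraft example has three outputs, four states and Gaussian disturbances. It belongs to the smallest model class covered by Part (iii). The aircraft itself is not one of our hard plants, but no method can be guaranteed to work on its whole class.

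*A Fibonacci recursion.* For $g=3$ and $\gamma=1$, the plants (4) read $Y_{k+1}=JY_k+Y_{k-1}+W_k$. Under the prior of Proposition 1, the limiting mean squared error per sample is at least $2/(3\sqrt5)>0.29$, even for an estimator that knows everything except $J$.

## VI. CONCLUSIONS AND OUTLOOK

Under Assumption 1, knowledge of the disturbance law can asymptotically replace the disturbance record for all ARX plants exactly when the lag is one or $g\le2$. The supremum over all lags of the optimal worst-case error is $0$ for $g\le2$ and exactly $g$ for $g\ge3$.

Three questions remain open:

1. the exact value of $\mathcal E(\ell)$ for fixed $\ell\ge2$ and $g\ge3$;
2. the lag needed to approach $g$, for which our compactness argument gives no explicit bound;
3. a tractable version of the estimator with convergence rates, since we only prove its consistency.

## APPENDICES

### A. Proof of Lemma 7

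Let $\chi$ be the characteristic polynomial of $F$, and put $S(z)=\operatorname{adj}(zI-F)[E\ G]$ and $\Delta_T=\theta-\vartheta_T$. By (2), $\chi(\sigma)X=S(\sigma)N$. For $0\le k<T-d$, therefore,
$$\chi(\sigma)R(\vartheta_T)=\chi(\sigma)N+\begin{bmatrix}\Delta_T\\0\end{bmatrix}S(\sigma)N. \tag{9}$$
The left side has bounded mean square. The sample second moment of $S(\sigma)N$ converges to a matrix that is positive definite by controllability. Hence $\Delta_T$ is bounded.

*Part 1):* Let $\Delta_T\to\Delta$ along a subsequence, and put
$$H(z)=\begin{bmatrix}\Theta_\Delta(z)&\Delta(zI-F)^{-1}G\\0&I\end{bmatrix}.$$
Passing to the limit in the empirical window laws of (9) shows that the stationary processes $\chi(\sigma)N$ and $(\chi H)(\sigma)N$ have the same law. Their spectral densities agree, so $HH^*=I$ on the circle. Thus the off-diagonal block vanishes and $\Theta_\Delta$ is all-pass.

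Since $\chi\ne0$ almost everywhere on the circle, there are real Laurent polynomials $p_j$ with $p_j\chi\to1$ in $L^2$. Applying $p_j(\sigma)$ and passing to the limit shows that $H(\sigma)N$ has the law of $N$.

*Part 2):* Almost surely $|N_j|=O(j)$. We have
$$\Pi_uX_k-F^k\xi=-\sum_{j\ge k}F_u^{k-1-j}\Pi_u[E\ G]N_j ,$$
and the remaining modes are not explosive. So $X_k-F^k\xi$ grows at most polynomially. Also, $\max_{k<T}|\Delta_TX_k|=O(\sqrt T)$. Hence the vectors $\Delta_TF^k\xi$, $k<T$, are bounded by a polynomial in $T$.

These vectors satisfy the recursion given by the characteristic polynomial of $F_u$, which is exponentially stable backwards in time. Running it back from $T-1$ gives $\Delta_TF^k\xi\to0$ for each fixed $k$.

*Part 3):* Put $v_k=C\Delta_TX_k$ and $W'_k=W_k+\Delta_TX_k$. The mean square of $\chi(\sigma)v=C\Delta_TS(\sigma)N$ tends to zero. For fixed $j$, and outside boundedly many indices,
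$$v=p_j(\sigma)\chi(\sigma)v+(1-p_j\chi)(\sigma)\,C(W'-W).$$
The mean squares of $(1-p_j\chi)(\sigma)W'$ and $(1-p_j\chi)(\sigma)W$ both tend to $n_y\|1-p_j\chi\|_{L^2}^2$. The omitted indices contribute $o(1)$, because convergence in $\mathcal W_2$ implies uniform square integrability. Let $j\to\infty$. ∎

### B. Proof of Lemma 8

Put $\psi=h/\varphi$ on $\{\varphi\ne0\}$. As $h(-s)=-\overline{h(s)}$, the values of $h$ span the complexification of $\mathcal N$. So do the values of $\psi$, since $h$ is continuous and vanishes in the interior of $\{\varphi=0\}$. By (3), $\psi(s)=\psi(\Pi_{\mathcal N}s)$. The normalization of $W_0$ gives $\psi(s)=o(|s|)$ at zero.

Write $\Theta_\Delta(z)^\top=\sum_kL_kz^k$ on the circle. The coefficients decay exponentially, and convolution with them is an orthogonal operator $\mathcal L$. By equality of the laws, every finitely supported sequence $x$ satisfies
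$$\prod_k\varphi(x_k)=\prod_k\varphi((\mathcal Lx)_k).$$
Take logarithmic derivatives at a sequence with $x_0=s$, $\varphi(s)\ne0$, and all other entries zero. Exponential decay justifies differentiating term by term. Adding $x=\mathcal L^\top\mathcal Lx$ gives $\psi(x)=\mathcal L^\top\psi(\mathcal Lx)$, with $\psi$ applied entrywise. Applying $\mathcal L$ yields
$$L_k\psi(s)=\psi(L_ks)\qquad\text{for all }k. \tag{10}$$

Thus $\Theta_\Delta^\top$ preserves the complexification of $\mathcal N$. Being unitary, it is block diagonal with respect to $\mathcal N\oplus\mathcal G$. Let $l_k$ be the norm of the $\mathcal N$-block of $L_k$. Apply (10) to finitely many $s$ whose values $\psi(s)$ form a basis. This gives $l_k=o(l_k)$ as $|k|\to\infty$, so $l_k=0$ for large $|k|$.

The $\mathcal N$-block is therefore a Laurent polynomial with value $I$ at infinity, and it equals $I$ by Lemma 2. Together with $\Delta(zI-F)^{-1}G=0$, this gives $\Delta\mathcal R_\theta=0$ and $\Pi_{\mathcal N}\Delta(zI-F)^{-1}[E\ G]=0$. By controllability, $\Pi_{\mathcal N}\Delta=0$. ∎

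### C. Proof of Lemma 9

By Lemma 2 we may assume $\mathcal X_u(F)\ne0$. We use the following observation twice.

(O) *Let $(F,E)$ be controllable and $F\mathcal C=\mathcal C$. If $S=F^\top SF$ and $E^\top SF=0$ on the subspace $\mathcal C$, then $S\mathcal C=0$.*

Indeed, $S\mathcal C=SF\mathcal C$ is an $F^\top$-invariant subspace of $\ker E^\top$.

Let $(\xi,\Delta)$ meet the three conditions of the lemma. Put $F'=F-E\Delta$ and $\langle\xi\rangle=\operatorname{span}\{F^k\xi:k\ge0\}$.

*Step 1: A storage function, following [15].* Along finitely supported trajectories of $x_{k+1}=Fx_k+Ew_k$, Parseval's identity gives $\sum_k(|w_k+\Delta x_k|^2-|w_k|^2)=0$. By controllability, the corresponding sum along a path from $0$ to $x$ depends only on $x$. The path can be chosen linearly in $x$, so the sum equals $-x^\top Px$ for a symmetric $P$. Hence
$$|w+\Delta x|^2-|w|^2=x^\top Px-(Fx+Ew)^\top P(Fx+Ew)$$
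for all $x$ and $w$. Comparing terms,
$$E^\top PE=0,\qquad\Delta=-E^\top PF,\qquad\Delta^\top\Delta=P-F^\top PF. \tag{11}$$
It follows that $F'^\top PF=P$. By (O) with $\mathcal C=\langle\xi\rangle$, we also have $P\xi=0$.

*Step 2: Subspaces on which $\Delta$ is fixed.* Neither $\Theta_\Delta$ nor its inverse $I-\Delta(zI-F')^{-1}E$ has poles on the circle. By controllability, $\Delta$ vanishes on $\mathcal X_c(F)$ and on $\mathcal X_c(F')$. These two spaces therefore coincide.

Let $p_2$ be the minimal polynomial of $F$ on $\mathcal X_u(F)$. For almost every $\xi$ it is also the annihilator of $\xi$, and we consider only such $\xi$. Since $F'=F$ on $\langle\xi\rangle$ and $\nu(F')\le\nu(F)$, it is the minimal polynomial of $F'$ on $\mathcal X_u(F')$ as well.

With at most two inputs, this restriction of $F'$ has at most two invariant factors $p_1\mid p_2$, where $p_1=1$ is allowed. Consequently,
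$$\mathcal X_u(F')=\langle\xi\rangle\oplus\mathcal C,\qquad\mathcal C\subset\ker p_1(F'),\qquad\dim\ker p_1(F')=2\deg p_1,$$
for some $F'$-invariant subspace $\mathcal C$.

Consider the trajectories $(x,w)$ of $(F,E)$ that are annihilated by $p_1(\sigma)$. The matrix $[zI-F,\ -E]$ has a polynomial right inverse, so it acts surjectively between the spaces of $p_1$-annihilated sequences. Counting dimensions, these trajectories form a space of dimension at most $2\deg p_1$. The trajectories $(F'^kx,-\Delta F'^kx)$ with $x\in\ker p_1(F')$ fill this space. Thus $\ker p_1(F')$ and the restriction of $\Delta$ to it are determined by $(F,E,p_1)$ alone.

*Step 3: Differentiation.* Suppose that a set of $\xi$ of positive measure admits some $\Delta\ne0$. Since $p_2$ has finitely many monic divisors, we may assume that $p_1$ is the same throughout.

The admissible triples $(\xi,\Delta,P)$ form a semialgebraic set. A semialgebraic set of positive measure has interior points. Moreover, a semialgebraic surjection has a semialgebraic section, which is $C^1$ off a set of lower dimension [16]. We can therefore choose $\Delta(\xi)\ne0$ and $P(\xi)$ of class $C^1$ on an open subset of $\mathcal X_u(F)$.

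Fix $\xi$ in that subset, and let a dot denote the derivative in a direction $\eta\in\mathcal X_u(F)$. Differentiating (11) and $P\xi=0$ gives
$$E^\top\dot PE=0,\quad\dot\Delta=-E^\top\dot PF',\quad F'^\top\dot PF'=\dot P,\quad\dot P\xi=-P\eta. \tag{12}$$
By Step 2, $\dot\Delta$ vanishes on $\mathcal C\oplus\mathcal X_c(F')$. By (O) for the pair $(F',E)$, so does $\dot P$. All these relations extend linearly to complex $\eta$.

*Step 4: Contradiction.* By Lemma 2 and (11), $P\mathcal X_u(F)\ne0$. On $\mathcal X_u(F)$ we have $F'^\top P=PF^{-1}$. We can thus choose a complex $\eta$ such that $b=P\eta\neq0$ and $F'^\top b=\lambda^{-1}b$ for some $|\lambda|>1$.

On $\mathcal X_u(F')$, (12) gives $\dot PF'^{-1}=F'^\top\dot P$. So $\dot P$ maps $\langle\xi\rangle$ into $\mathbb Cb$, and it vanishes on $\mathcal C$. If $\Pi'_u$ is the spectral projector onto $\mathcal X_u(F')$, then
$$\dot P\Pi_u'=-ba^\top,\qquad a^\top\xi=1,\qquad F'^\top a=\lambda a .$$
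Iterating $F'^\top\dot PF'=\dot P$ shows that the bilinear form $\dot P$ vanishes on $\mathcal X_u(F')\times\mathcal X_u(F')$ and on $\mathcal X_s(F')\times\mathcal X_s(F')$. Since also $\dot P\mathcal X_c(F')=0$, we obtain $\dot P=-(ba^\top+ab^\top)$.

Now $E^\top\dot PE=0$ says that the product of the linear forms $w\mapsto a^\top Ew$ and $w\mapsto b^\top Ew$ is zero. Hence $E^\top a=0$ or $E^\top b=0$. Both $a$ and $b$ are eigenvectors of $F'^\top$, which contradicts the controllability of $(F',E)$. ∎
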